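# THE ORACLE COMPLEXITY OF NON-CONVEX SPLIT FEASIBILITY PROBLEMS WITH S-SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

We study how many S-subgradient evaluations are needed to solve a non-convex split feasibility problem globally, to accuracy ε, in a ball. The closed convex sets S are known and arbitrary; they need not contain the constraint sets. A randomly tilted inertial projection algorithm succeeds within a constant times the complexity of the convex problem, multiplied by a fractional covering number of the concave part. Suppose that the operator has infinite rank and that the Hölder constant of the problem class dominates the curvature of the concave part. Then we prove that this product is optimal among all randomized algorithms, up to a polylogarithmic factor and constant rescalings of accuracy and radius. For affine sets S with d non-convex directions, the exact order is then $\varepsilon^{-d/2-2}$ in the non-smooth case and $\varepsilon^{-(d+1)/2}$ in the smooth case.

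**Keywords:** non-convex split feasibility problem, S-subgradient projection, inertial technique, difference of convex functions, oracle complexity.

**MSC2020:** 90C26, 90C60, 47J25, 65K05.

## 1. Introduction

This paper concerns the split feasibility problem (SFP)

$$\text{find } x\in C=\{c\le0\}\ \text{ such that }\ Ax\in Q=\{q\le 0\}. \tag{1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between separable real Hilbert spaces, possibly finite dimensional. The functions $c,q$ are continuous but need not be convex.

The convex SFP goes back to Censor and Elfving [5]. Byrne [4] solved it by the CQ algorithm, Yang [19] replaced the projections by projections onto half-spaces, López et al. [13] removed $\|A\|$ from the step-size, and Dang, Sun and Xu [8] added inertia.

To leave the convex setting, Guo [11] introduced S-subgradients. These are the subgradients of $c+\frac{r_c}2d_{S_1}^2$ and $q+\frac{r_q}2d_{S_2}^2$, where $S_1,S_2$ are closed convex sets. Chen, Chen and Yin [7] combined them with inertia and a norm-free step-size, assuming that $C\subseteq S_1$ and $Q\subseteq S_2$.

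Those inclusions make the sets convex. Indeed, $c+\frac{r_c}2d_{S_1}^2$ is convex if it has a subgradient everywhere, and $C\subseteq S_1$ gives $C=\{c+\frac{r_c}2d_{S_1}^2\le0\}$. Without the inclusions, every proper closed set $C$ can occur: take $S_1=\{0\}$, $r_c=2$ and

$$c(x)=\sup\{t^2-\|x-a\|^2:\ 0<t\le1,\ d_C(a)\ge t\}.$$

For non-convex sets, the general convergence theorems in [6, 10] lead to stationary points, which need not solve (1). This raises the following question.

**Question.** *For which $S_1,S_2,A$ can the non-convex problem (1) be solved from S-subgradients, and at what cost?*

The answer is expressed through the concave part $-h$ of the problem, where

$$h=h_1+h_2,\qquad h_1=\tfrac{r_c}2d_{S_1}^2,\qquad h_2=\tfrac{r_q}2d_{S_2}^2\circ A. \tag{2}$$

Let $\mathcal N(a,R)$ be the number of affine minorants, counted fractionally, needed to approximate $h$ within $a$ on the ball of radius $R$. Suppose that this ball contains a solution and that the S-subgradients are $p$-Hölder with constant $L$, where $0\le p\le1$. The convex problem then has dimension-free complexity of order $T=(LR^{1+p}/\varepsilon)^{2/(1+3p)}$ [12, 14].

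Our main result concerns the randomized complexity $\mathrm{Comp}(\varepsilon)$ of (1). If $A$ has infinite rank, $L\ge16(r_c+r_q\|A\|^2)R^{1-p}$ and $\varepsilon\le LR^{1+p}$, then for **all** $S_1,S_2$,

$$2^{-68}\,\frac{\mathcal N(160\varepsilon,R/2)\,T}{\log_2^4(2T)}\ \le\ \mathrm{Comp}(\varepsilon)\ \le\ 520\,\mathcal N(\varepsilon/2,R)\,T. \tag{3}$$

Thus the price of non-convexity is multiplicative, and it is measured by one geometric quantity. The upper bound holds for every $A$. A weaker lower bound, also valid for every $A$, shows that finitely many evaluations suffice at every accuracy exactly when $\nabla h$ maps the ball to a relatively compact set.

The upper bound combines two known ideas. The first is to replace a concave term by affine pieces [16]. Vavasis [17] did this on a grid for quadratic programs with few negative eigenvalues, and Pirani [15] recently bounded the number of subproblems in a cutting-plane scheme by packing numbers. The second is the accelerated Polyak minorant method of Deng, Lan and Lin [9], which is our inner iteration.

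The main contribution is the lower bound. The closest result we know is the transfer theorem of Basu, Jiang, Kerger and Molinaro [2] for mixed-integer convex optimization. There, independent hard problems are placed on the disjoint integer fibres. For a general $h$ there are no fibres, and the regions where $h$ is nearly affine may overlap heavily. We construct a substitute by minimax duality and random selection. We also use convex hulls of paraboloids as in [1], the smoothed hard functions of [12, 14], hidden random directions as in [18], and the extra variable of canonical d.c. programming [16].

## 2. Preliminaries

Write $B_R=\{x\in H_1:\|x\|\le R\}$. The distance to a closed convex set $S$ is $d_S$, and $P_S$ is the projection onto it. The function $\frac12d_S^2$ is convex, with 1-Lipschitz gradient $I-P_S$.

**Definition 2.1** ([11]). *Given $S$ and $r\ge0$, an S-subgradient of a function $c$ at $x$ is a subgradient of $c+\frac r2d_S^2$ at $x$ in the sense of convex analysis.*

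**Definition 2.2.** *Let $f:H_1\to\mathbb R$ be convex. A minorant of $f$ is a continuous affine function $\ell\le f$. Its section at level $a>0$ is*

$$\Sigma_a(\ell)=\{x: f(x)-\ell(x)\le a\}.$$

*The fractional covering number $\mathcal N_f(a,R)\in[1,\infty]$ is the infimum of those $N$ for which some finitely supported probability $\nu$ on the minorants satisfies*

$$\nu\{\ell:\ x\in\Sigma_a(\ell)\}\ge1/N\qquad\text{for all }x\in B_R. \tag{4}$$

*We put $\mathcal N=\mathcal N_h$.*

This number is non-increasing in $a$ and non-decreasing in $R$. Adding independent random minorants of $h_1$ and $h_2$ gives

$$\mathcal N(2a,R)\le\mathcal N_{h_1}(a,R)\,\mathcal N_{h_2}(a,R). \tag{5}$$

**Lemma 2.1** ([3]). *(i) A continuous convex function has a $\sigma$-Lipschitz gradient if and only if its conjugate is $1/\sigma$-strongly convex.*

*(ii) Let $\Psi$ be proper, lower semicontinuous and convex. Its Moreau envelope $G(x)=\min_y\{\Psi(y)+\|x-y\|^2/(2\lambda)\}$ is convex and has a $1/\lambda$-Lipschitz gradient. If $\Psi$ is $\gamma_0$-Lipschitz, then $\|\nabla G\|\le\gamma_0$, the minimizer lies within $\lambda\gamma_0$ of $x$, and $\Psi-\lambda\gamma_0^2/2\le G\le\Psi$.*

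**Lemma 2.2.** *Let $f$ be convex with a $\sigma$-Lipschitz gradient, $\sigma>0$, and let $\ell$ be a minorant of $f$. Put*

$$U_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+2\sigma\|x-y\|^2 .$$

*Then*

$$\|\nabla f(y)-\nabla\ell\|^2\le2\sigma(f-\ell)(y), \tag{6}$$

$$U_y(x)-\ell(x)\ge\tfrac12(f-\ell)(y)+\sigma\|x-y\|^2. \tag{7}$$

*Proof.* A gradient step of size $1/\sigma$ lowers the non-negative function $f-\ell$ by at least $\|\nabla f(y)-\nabla\ell\|^2/(2\sigma)$. This gives (6). It follows that

$$\langle\nabla f(y)-\nabla\ell,x-y\rangle\ge-\tfrac12(f-\ell)(y)-\sigma\|x-y\|^2,$$

which is (7). □

**Lemma 2.3.** *Let $f$ be convex with a Lipschitz gradient, and let $0<K<\frac12\mathcal N_f(2a,R)$. There is a finitely supported probability $\mu$ on $\{\|x\|<R\}$ such that $\mu(\Sigma_a(\ell))\le1/K$ for every minorant $\ell$.*

*Proof.* Suppose not. Identify affine functions with points of $H_1\times\mathbb R$. By (6), the minorants whose sections meet $B_R$ form a bounded set. Let $\mathcal L$ be the set of all minorants in a closed ball containing that set. It is compact and metrizable in the weak topology, and each set $E_x=\{\ell\in\mathcal L:x\in\Sigma_a(\ell)\}$ is weakly closed.

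Let $X$ be a finite subset of the open ball. By our supposition and von Neumann's minimax theorem, some probability $\pi$ on $\mathcal L$ satisfies $\pi(E_x)\ge1/K$ for all $x\in X$. Each such inequality defines a closed subset of the compact space of probabilities on $\mathcal L$. Hence one $\pi$ satisfies it for all $\|x\|<R$.

By separability, the weak and norm Borel sets coincide, and $\mathcal L$ splits into countably many Borel cells whose members differ by at most $a$ on $B_R$. Keep finitely many cells of total mass at least $1-1/(2K)$. Move the mass of each kept cell to one of its members, and the remaining mass to any one minorant.

The resulting $\nu$ satisfies (4) on the open ball, with level $2a$ and $N=2K$. Its finitely many sections are closed, so (4) holds on $B_R$. Thus $\mathcal N_f(2a,R)\le2K$, a contradiction. □

## 3. Split Feasibility Problem in the Non-convex Case

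### 3.1. Notions

Fix $A$, non-empty closed convex sets $S_i\subseteq H_i$, and numbers $r_c,r_q\ge0$, $R,L>0$ and $p\in[0,1]$. The function $h$ in (2) is convex, and $\nabla h$ is Lipschitz with constant $r=r_c+r_q\|A\|^2$.

An *instance* consists of continuous functions $c,q$ with S-subgradients $s_c,s_q$, relative to $(S_1,r_c)$ and $(S_2,r_q)$, selected at every point. The functions

$$g_1=c+h_1,\qquad g_2=q\circ A+h_2$$

are then convex, with subgradients $g_1'(x)=s_c(x)$ and $g_2'(x)=A^*s_q(Ax)$. We require that (1) has a solution in $B_R$ and that

$$\|g_i'(x)-g_i'(y)\|\le L\|x-y\|^p\qquad(x,y\in B_R,\ i=1,2). \tag{8}$$

The case $p=0$ covers non-smooth constraints.

An algorithm knows the fixed data but not $c$ and $q$. A *query* at $x\in B_R$ returns $c(x)$, $s_c(x)$, $q(Ax)$ and $s_q(Ax)$. An *ε-solution* is a point $x\in B_R$ with $c(x)\le\varepsilon$ and $q(Ax)\le\varepsilon$. We define $\mathrm{Comp}(\varepsilon)$ as the least $m$ for which some randomized algorithm, on every instance, has an ε-solution among its first $m$ queries with probability at least $2/3$. Throughout,

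$$\Theta=LR^{1+p}/\varepsilon\ge1,\qquad T=\Theta^{2/(1+3p)} .$$

The lower bounds assume

$$L\ge16\,rR^{1-p}. \tag{9}$$

Up to the constant, this is the natural condition for $c=q=0$ to satisfy (8). The sharp lower bound also assumes that there are enough dimensions:

$$A\text{ has infinite rank,}\quad\text{or}\quad r_q=0\text{ and }\dim H_1=\infty. \tag{10}$$

### 3.2. Convergence analysis

Let $\nu$ satisfy (4) for $h$ with $a=\varepsilon/2$. Every minorant $\ell$ of $h$ can be written as $\ell_1+\ell_2$ with affine $\ell_i\le h_i$. Indeed, the sandwich theorem gives a continuous affine $\ell_1$ between the concave function $\ell-h_2$ and the convex function $h_1$.

**Algorithm.** Perform independent runs until an ε-solution is found. In each run, draw $\ell=\ell_1+\ell_2$ from $\nu$ and set $x_0=z_0=0$. For $k\ge1$, with $\alpha_k=2/(k+1)$, compute

$$\begin{cases}
y_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\\
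X_k=\{z\in B_R:\ g_i(y_k)+\langle g_i'(y_k),z-y_k\rangle\le\ell_i(z)+\varepsilon/2,\ i=1,2\},\\
z_k=P_{X_k}(z_{k-1}),\\
x_k=(1-\alpha_k)x_{k-1}+\alpha_kz_k .
\end{cases} \tag{11}$$

Abandon the run if $X_k=\emptyset$ or $\sum_{j\le k}\|z_j-z_{j-1}\|^2>R^2$. Otherwise query $x_k$, and stop if it is an ε-solution.

The first line of (11) is the inertial step $y_k=x_{k-1}+\frac{k-2}{k+1}(x_{k-1}-x_{k-2})$ for $k\ge2$. The half-spaces in $X_k$ are S-subgradient half-spaces tilted by $\ell_i$. Once $\ell$ is drawn, a run uses neither $\|A\|$, $L$ nor $p$.

**Theorem 3.1.** *Every run ends within $130\,T$ queries. A run finds an ε-solution whenever $\Sigma_{\varepsilon/2}(\ell)\cap B_R$ contains a solution of (1). Consequently,*

$$\mathrm{Comp}(\varepsilon)\le520\,\mathcal N(\varepsilon/2,R)\,T.$$

*Proof.* Put $F_i=g_i-\ell_i-\varepsilon/2$ and $\Delta_k=\|z_k-z_{k-1}\|$. Suppose that the run is not abandoned up to step $k$. Convexity and (8) give

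$$F_i(x_k)\le F_i(y_k)+\langle F_i'(y_k),x_k-y_k\rangle+L(\alpha_k\Delta_k)^{1+p}.$$

The linearization of $F_i$ at $y_k$ is at most $F_i(x_{k-1})$ at $x_{k-1}$, and at most $0$ at $z_k$. Hence

$$F_i(x_k)\le(1-\alpha_k)F_i(x_{k-1})+L(\alpha_k\Delta_k)^{1+p}.$$

Multiply by $k(k+1)$ and telescope. By Hölder's inequality and $\sum_{j\le k}\Delta_j^2\le R^2$,

$$k(k+1)F_i(x_k)\le4Lk^{1-p}\sum_{j\le k}\Delta_j^{1+p}\le4Lk^{3(1-p)/2}R^{1+p}.$$

So $F_i(x_k)\le\varepsilon/2$ for $k=\lceil(8\Theta)^{2/(1+3p)}\rceil\le65T$. Since $g_i-h_i\le F_i+\varepsilon/2$, this $x_k$ is an ε-solution. Each step makes two queries, which proves the first claim.

Let $x^*\in\Sigma_{\varepsilon/2}(\ell)\cap B_R$ solve (1). Then $g_i(x^*)\le h_i(x^*)\le\ell_i(x^*)+\varepsilon/2$, so $x^*\in X_k$ for every $k$. The projection inequality

$$\Delta_k^2\le\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2$$

shows that the run is never abandoned.

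Finally, let $N=\mathcal N(\varepsilon/2,R)<\infty$ and choose $\nu$ satisfying (4) with $2N$ in place of $N$. The probability that $\lceil3N\rceil\le4N$ runs all fail is at most $e^{-3/2}<1/3$. □

Under the inclusions assumed in [7], $h$ vanishes at every solution, so a single run with $\ell_1=\ell_2=0$ suffices.

### 3.3. Lower bounds

Each lower bound uses a random instance drawn from a finite family. By averaging over an algorithm's random choices, it is enough to bound the success probability of deterministic algorithms. We first reduce the two constraints to one inequality.

**Lemma 3.1.** *Assume (10). Let $\mathcal G$ be a finite family of differentiable convex functions on $H_1$ whose gradients satisfy (8). Suppose that each $g\in\mathcal G$ has a point $y_g$ with $\|y_g\|<R$ and $g(y_g)<h(y_g)$. Then one can assign an instance to each $g$ so that:*

*(a) the answer to a query at $x$ depends on $g$ only through $g(x)$ and $\nabla g(x)$;*

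*(b) every ε-solution satisfies $g(x)-h(x)\le2\varepsilon$.*

*Proof.* If $r_q=0$, take $c=g-h$ and $q=0$. Otherwise $A^*$ has infinite rank, so there is a unit vector $e=A^*w$ orthogonal to all the $y_g$. For $\omega>0$ put

$$c=g-h_1-\omega\langle e,\cdot\rangle,\qquad q=\omega\langle w,\cdot\rangle-\tfrac{r_q}2d_{S_2}^2 .$$

Then (8) and (a) hold. Also $c+q\circ A=g-h$, which gives (b).

It remains to make (1) solvable. Choose $t_0>0$ such that, for every $g$, the segment $\{y_g+te:|t|\le t_0\}$ lies in $B_R\cap\{g<h\}$. Choose $\omega$ with $\omega t_0\ge|h_2|$ on all these segments. By the intermediate value theorem, $q(A(y_g+te))=\omega t-h_2(y_g+te)$ vanishes for some $|t|\le t_0$. At that point $c=g-h<0$. □

**Theorem 3.2.** *Assume (9). For every $A$, and in every dimension,*

$$\mathrm{Comp}(\varepsilon)\ge\tfrac13\,\mathcal N(32\varepsilon,R)^{1/2}.$$

*If (10) also holds, then $\mathrm{Comp}(\varepsilon)\ge\frac13\mathcal N(16\varepsilon,R)$.*

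*Proof.* Let $(f,\Phi,\sigma)$ be one of the triples

$$(h,I,r),\qquad(h_1,I,r_c),\qquad(\tfrac{r_q}2d_{S_2}^2,A,r_q),$$

the first being used only under (10). We show that $\mathrm{Comp}(\varepsilon)\ge\frac13\mathcal N_{f\circ\Phi}(16\varepsilon,R)$. Together with (5), this proves both claims. The case $\sigma=0$ is trivial, so let $\sigma>0$.

Take $0<K<\frac12\mathcal N_{f\circ\Phi}(16\varepsilon,R)$, and let $\mu$ be given by Lemma 2.3 with $a=8\varepsilon$. For $y$ drawn from $\mu$, let $g_y$ be the largest convex function below

$$\min\{f+3\varepsilon,\ U_{\Phi y}-\varepsilon\},$$

with $U$ as in Lemma 2.2. Its conjugate is the maximum of two $1/(4\sigma)$-strongly convex functions, so $\nabla g_y$ is $4\sigma$-Lipschitz. By (9), the gradient of $g_y\circ\Phi$ satisfies (8). Moreover $g_y(\Phi y)\le f(\Phi y)-\varepsilon$.

For the first triple, form instances by Lemma 3.1. For the second, take $c=g_y-f$ and $q=-\frac{r_q}2d_{S_2}^2$. For the third, take $c=-h_1$ and $q=g_y-f$. In each case an ε-solution satisfies $(g_y-f)(\Phi x)\le2\varepsilon$.

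Let $\ell_x$ be the tangent to $f$ at $\Phi x$. If $y\notin\Sigma_{8\varepsilon}(\ell_x\circ\Phi)$, then (7) gives

$$\ell_x+3\varepsilon\le g_y\le f+3\varepsilon .$$

So $g_y$ and $f+3\varepsilon$ have the same value and gradient at $\Phi x$, and $x$ is not an ε-solution.

Run the algorithm for $m$ queries with the answers generated by $f+3\varepsilon$. It can succeed on $g_y$ only if $y$ lies in one of the $m$ corresponding sections. This has probability at most $m/K$, so success probability $2/3$ requires $m\ge2K/3$. Taking the supremum over $K$ completes the proof. □

We now prove that the covering number and the convex complexity multiply.

**Theorem 3.3.** *Assume (9) and (10). Put $N_+=\mathcal N(16\varepsilon,R)$ and $N_-=\mathcal N(160\varepsilon,R/2)$. If $N_+<\infty$, then*

$$\mathrm{Comp}(\varepsilon)\ge2^{-56}\,\frac{N_-T}{D^4},\qquad D=\Big\lceil\log_2\frac{48N_+}{N_-}\Big\rceil. \tag{12}$$

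*Whether or not $N_+$ is finite, the lower bound in (3) holds.*

*Proof.* If $N_+\ge N_-T$, including the case $N_+=\infty$, then Theorem 3.2 gives the lower bound in (3). Otherwise $D\le7\log_2(2T)$, and that bound follows from (12). So it suffices to prove (12).

Note that $N_+\ge N_-$, and set

$$\tau_0=\Big(\frac{\Theta}{2^{22}D^{1+p}}\Big)^{2/(1+3p)}\ge\frac{T}{2^{44}D^2}. \tag{13}$$

If $\tau_0<1$, then $N_-T/D^4\le2^{44}N_+$, and Theorem 3.2 gives (12). Assume therefore that $\tau_0\ge1$, and let $\tau=\lfloor\tau_0\rfloor$. In particular $\Theta\ge2^{22}D$.

**Step 1. Points that rarely share a section.** Choose $\nu$ satisfying (4) with $a=16\varepsilon$ and $N=2N_+$. Put $K=N_-/3$. Lemma 2.3 gives a probability $\mu$ on $\{\|y\|<R/2\}$ such that every section at level $80\varepsilon$ has mass at most $1/K$.

Draw $\lceil K\rceil$ independent points $y_j$ from $\mu$. Call a minorant $\ell$ *crowded* if $y_j\in\Sigma_{80\varepsilon}(\ell)$ for more than $D$ indices $j$. Put

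$$w_j=\nu\{\ell:\ \ell\text{ is crowded and }y_j\in\Sigma_{80\varepsilon}(\ell)\}.$$

Since $D!\ge2^{D-1}\ge24N_+/N_-$,

$$\mathbb E\,w_j\le\frac1K\binom{\lceil K\rceil-1}{D}K^{-D}\le\frac1{K\,D!}\le\frac1{8N_+}.$$

By Markov's inequality, there is a sample in which at least half of the indices satisfy

$$w_j<\frac1{4N_+}. \tag{14}$$

Fix this sample and keep those indices, renumbered $1,\dots,M$. Then $M\ge\max\{1,N_-/6\}$. The word "crowded" continues to refer to the original sample.

**Step 2. A convex function that forces a choice of index.** Let $E_0$ be the span of the $y_j$, the $\nabla h(y_j)$, and the $\nabla\ell$ with $\ell\in\operatorname{supp}\nu$. Choose orthonormal vectors $e_1,\dots,e_M\perp E_0$, and put

$$u_j=y_j+\tfrac R2e_j .$$

Convexity gives $h(u_j)\ge h(y_j)$. Hence

$$(h-\ell)(u_j)\ge(h-\ell)(y_j)\qquad(\ell\in\operatorname{supp}\nu). \tag{15}$$

Let $E$ be the finite dimensional space spanned by $E_0$, the $e_j$ and the $\nabla h(u_j)$. We apply Lemma 2.2 to $h$ with $\sigma=LR^{p-1}/16$, which is at least $r$ by (9). Complete the square to write

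$$U_{u_j}(x)=b_j+2\sigma\|x-a_j\|^2,\qquad a_j\in E.$$

With $\alpha$ ranging over the probability vectors in $\mathbb R^M$, define

$$\varphi(x)=\min_\alpha\Big\{\sum_j\alpha_jb_j+2\sigma\Big\|P_Ex-\sum_j\alpha_ja_j\Big\|^2\Big\}.$$

This is a Moreau envelope composed with $P_E$. So $\varphi$ is convex and $\nabla\varphi$ is $4\sigma$-Lipschitz. In particular $\nabla\varphi$ satisfies (8) with constant $L/2$. For $z\perp E$,

$$\varphi(u_j+z)\le U_{u_j}(u_j)=h(u_j)\le h(u_j+z). \tag{16}$$

Fix $x\in B_R$ and a minimizing $\alpha$. The points $v_j=a_j+P_Ex-\sum_i\alpha_ia_i$ satisfy

$$\sum_j\alpha_jv_j=P_Ex,\qquad \varphi(x)=\sum_j\alpha_jU_{u_j}(v_j).$$

For $\ell\in\operatorname{supp}\nu$ we have $\ell(x)=\ell(P_Ex)=\sum_j\alpha_j\ell(v_j)$. Thus (7), (15) and Jensen's inequality give

$$\varphi(x)-\ell(x)\ge\frac12\sum_j\alpha_j(h-\ell)(y_j)+\sigma\Big\|P_Ex-\sum_j\alpha_ju_j\Big\|^2. \tag{17}$$

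Let $\mathcal L_x=\{\ell\in\operatorname{supp}\nu:x\in\Sigma_{16\varepsilon}(\ell)\}$. Its $\nu$-mass is at least $1/(2N_+)$. Applying (17) to any of its members gives

$$\varphi\ge h-16\varepsilon\quad\text{on }B_R. \tag{18}$$

Put $\theta=R/(16D)$. We claim that

$$x\in B_R,\quad\varphi(x)\le h(x)+3\varepsilon\quad\Longrightarrow\quad\max_j\langle x,e_j\rangle\ge2\theta. \tag{19}$$

For such an $x$ and each $\ell\in\mathcal L_x$, the left side of (17) is at most $19\varepsilon$. Hence $\sum_j\alpha_j(h-\ell)(y_j)\le38\varepsilon$, and the set

$$J_\ell=\{j\le M:y_j\in\Sigma_{80\varepsilon}(\ell)\}$$

has $\alpha$-mass at least $1/2$. If every $\ell\in\mathcal L_x$ were crowded, we would obtain

$$\sum_j\alpha_jw_j\ge\sum_{\ell\in\mathcal L_x}\nu(\ell)\,\alpha(J_\ell)\ge\frac1{4N_+},$$

contrary to (14). So some $\ell\in\mathcal L_x$ has $|J_\ell|\le D$.

By (17), $\|P_Ex-\sum_i\alpha_iu_i\|^2\le19\varepsilon/\sigma=304R^2/\Theta$. Since $\langle\sum_i\alpha_iu_i,e_j\rangle=\alpha_jR/2$, the Cauchy–Schwarz inequality gives

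$$\sum_{j\in J_\ell}\langle x,e_j\rangle\ge\frac R4-R\sqrt{\frac{304D}{\Theta}}\ge\frac R8 .$$

This proves (19).

**Step 3. A hidden convex problem for each index.** Fix a number $m$ of queries, and set

$$\rho=\frac{\theta}{42\tau^{3/2}},\qquad\gamma=\frac{L\rho^p}8,\qquad\delta=10\gamma\rho .$$

For each $j\le M$ and $t\le\tau$, choose a block of $\kappa\ge6mM\tau R^2/\rho^2$ orthonormal vectors. Take the blocks orthogonal to each other and to $E$. Draw $\xi_{j,t}$ uniformly from its block, independently for all $(j,t)$, and put $\xi_{j,\tau+1}=0$. Define

$$\psi_{j,t}(x)=\frac{\gamma}{\sqrt\tau}\big(\langle x,e_j\rangle-\theta\big)+\gamma\langle x,\xi_{j,t}\rangle-t\delta,\qquad1\le t\le\tau+1 .$$

For $n\in\{0,\dots,\tau+1\}^M$, let $\Psi_n$ be the maximum of $0$ and all $\psi_{j,t}$ with $t\le n_j$. It is $2\gamma$-Lipschitz. Let $G_n$ be its Moreau envelope with $\lambda=\rho/(2\gamma)$. Lemma 2.1 gives the following facts.

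- We have $\max\{0,\Psi_n-\gamma\rho\}\le G_n\le\Psi_n$.
- We have $\|\nabla G_n(x)-\nabla G_n(y)\|\le\min\{4\gamma,\ 2\gamma\|x-y\|/\rho\}\le\frac L2\|x-y\|^p$.
- If $\Psi_n=\Psi_{n'}$ within distance $2\rho$ of $x$, then $G_n=G_{n'}$ within distance $\rho$ of $x$.

Use the superscript $0$ for the choice $n=(\tau+1,\dots,\tau+1)$. Use the superscript $j$ for the choice obtained from it by lowering $n_j$ to $\tau$. Put

$$g^j=\varphi+G^j-\varepsilon,\qquad j=0,1,\dots,M .$$

All these functions are convex, and their gradients satisfy (8).

We show that

$$g^0>h+2\varepsilon\quad\text{on }B_R. \tag{20}$$

This is clear where $\varphi>h+3\varepsilon$. At any other $x\in B_R$, (19) provides $j$ with $\langle x,e_j\rangle\ge2\theta$. Using the piece $\psi_{j,\tau+1}$ and $\tau\le\tau_0$, we get

$$G^0(x)\ge\frac{\gamma\theta}{\sqrt\tau}-21\tau\gamma\rho=\frac{L\theta^{1+p}}{16\cdot42^p\,\tau^{(1+3p)/2}}\ge\frac{2^{22}\varepsilon}{16\cdot42\cdot256}>19\varepsilon .$$

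Together with (18), this proves (20).

On the other hand, for $j\ge1$ consider

$$x^j=u_j-\frac R{2\sqrt\tau}\sum_{t\le\tau}\xi_{j,t}.$$

Then $\|x^j\|^2<3R^2/4$. Every piece $\psi_{i,t}$ occurring in $\Psi^j$ is negative at $x^j$, so $G^j(x^j)=0$. By (16), $g^j(x^j)\le h(x^j)-\varepsilon$.

Lemma 3.1 therefore applies to the finite family of all $g^j$ with $j\ge1$, over all outcomes of the $\xi$'s. The random instance is the one assigned to $g^{j_*}$, where $j_*$ is uniform in $\{1,\dots,M\}$ and independent of the $\xi$'s.

**Step 4. Counting queries.** Simulate a deterministic algorithm as follows. Start with $n=0$. At a query $x$, call $j$ *active* if $\langle x,e_j\rangle>\theta$. Increase by one every $n_j\le\tau$ whose index is active. Then answer using $\varphi+G_n-\varepsilon$. This simulation does not depend on $j_*$.

Call $\xi_{j,t}$ *hidden* at a query if $t>n_j$ before the update. Conditionally on the vectors revealed earlier, the query is fixed and each hidden $\xi_{j,t}$ with $t\le\tau$ is uniform in its block. At most $R^2/\rho^2$ vectors $\xi$ of a block satisfy $|\langle x,\xi\rangle|>\rho$. By the choice of $\kappa$, the following event has probability at least $5/6$: at each of the $m$ queries, every hidden vector satisfies $|\langle x,\xi_{j,t}\rangle|\le\rho$.

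Work on this event, and fix a query $x$. Within distance $2\rho$ of $x$, a piece $\psi_{j,t}$ with hidden $\xi_{j,t}$ differs from the constant

$$\frac\gamma{\sqrt\tau}\big(\langle x,e_j\rangle-\theta\big)-t\delta$$

by at most $5\gamma\rho=\delta/2$. If $j$ is not active, all its hidden pieces are therefore negative there. If $j$ is active, its first hidden piece dominates all its later ones there, and the update adds exactly that piece. Thus, after the update, $\Psi_n=\Psi^0$ within distance $2\rho$ of $x$.

Suppose also that the final value of $n_{j_*}$ is at most $\tau$. Then $\Psi_n\le\Psi^{j_*}\le\Psi^0$ throughout the simulation. So the simulated answers are the true answers for $g^{j_*}$, and $g^{j_*}=g^0$ at every query. By (20) and Lemma 3.1(b), no query is an ε-solution.

A query has at most $R^2/\theta^2=256D^2$ active indices. Hence at most $256D^2m/(\tau+1)$ counters reach $\tau+1$. The success probability is therefore at most

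$$\frac16+\frac{256D^2m}{(\tau+1)M}.$$

If this is at least $2/3$, then (13) and $M\ge N_-/6$ give

$$m\ge\frac{(\tau+1)M}{512D^2}\ge2^{-56}\,\frac{N_-T}{D^4}.$$

This is (12). □

**Remark 3.1.** The proof uses only finitely many directions, so it also applies to matrices. Given finite dimensional data with $A\ne0$, replace $H_i$, $S_i$ and $A$ by $H_i\times\mathbb R^k$, $S_i\times\mathbb R^k$ and $A\oplus\|A\|I$. This changes neither $r$ nor $\mathcal N$. Under (9), the bounds (3) and (12) hold for all sufficiently large $k$.

**Remark 3.2.** When $r_q=0$, the proofs use only the convexity of $h_1$ and the Lipschitz continuity of its gradient. So, under (9), the bounds (3) also hold for a single inequality $g-h\le0$ in an infinite dimensional space. Here $h$ is any known convex function with an $r$-Lipschitz gradient, and $g$ is an unknown convex function satisfying (8).

### 3.4. Consequences

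**Corollary 3.1.** *Assume (9). Then $\mathrm{Comp}(\varepsilon)$ is finite for all small $\varepsilon>0$ if and only if $\nabla h(B_R)$ is relatively compact, where*

$$\nabla h=r_c(I-P_{S_1})+r_qA^*(I-P_{S_2})A .$$

*Proof.* By Theorems 3.1 and 3.2, the first property means that $\mathcal N(a,R)<\infty$ for all $a>0$. In that case (6) covers $\nabla h(B_R)$ by finitely many balls of radius $\sqrt{2ra}$, for every $a$.

Conversely, take $y_1,\dots,y_N\in B_R$ whose gradients form an $a/(2R)$-net of $\nabla h(B_R)$. The tangent $\ell_i$ at $y_i$ satisfies

$$(h-\ell_i)(x)\le\langle\nabla h(x)-\nabla h(y_i),x-y_i\rangle .$$

Thus the sections $\Sigma_a(\ell_i)$ cover $B_R$, and $\mathcal N(a,R)\le N$. □

Now let $S_1,S_2$ be closed affine subspaces. Then $h$ is quadratic, with Hessian

$$W=r_c\Pi_1+r_qA^*\Pi_2A,$$

where $\Pi_i$ projects onto the normal space of $S_i$. Suppose that $W$ is compact, with non-zero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put

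$$V(a,R)=\prod_i\max\big\{1,\ R\sqrt{\lambda_i/a}\big\}.$$

For example, if $c$ is convex, $q$ is $r_q$-weakly convex and $A$ is compact, take $r_c=0$ and $S_2=\{0\}$. The $\lambda_i$ are then $r_q$ times the squared singular values of $A$.

**Corollary 3.2.** *In this setting, assume (9) and (10). Then*

$$2^{-68}\,\frac{V(1280\varepsilon,R)\,T}{\log_2^4(2T)}\le\mathrm{Comp}(\varepsilon)\le520\,V(\varepsilon/18,R)\,T .$$

*If $W$ has finite rank $d$, then $\mathrm{Comp}(\varepsilon)$ equals $V(\varepsilon,R)\,T$ up to factors depending only on $d$. Its exact order as $\varepsilon\to0$ is then*

$$\varepsilon^{-d/2-2/(1+3p)} .$$

*Proof.* We first show that

$$V(2a,R)\le\mathcal N(a,R)\le V(a/9,R). \tag{21}$$

Let $Y$ be spanned by the eigenvectors with $\lambda_iR^2>2a$. A section at level $a$ meets $Y$ inside an ellipsoid with semi-axes $\sqrt{2a/\lambda_i}$. It therefore occupies at most a fraction $1/V(2a,R)$ of the volume of $B_R\cap Y$. Averaging (4) over $B_R\cap Y$ gives the first inequality.

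Next let $Y'$ be spanned by the $k$ eigenvectors with $\lambda_iR^2>a$. The ellipsoid $W^{1/2}(B_R\cap Y')$ contains the ball of radius $\sqrt a$ in $Y'$. By volume comparison, it has a $\sqrt a$-net with at most $3^kV(a,R)\le V(a/9,R)$ points $W^{1/2}y$, where $y\in Y'$. For each $x\in B_R$, one of these $y$ satisfies

$$\tfrac12\langle W(x-y),x-y\rangle\le\tfrac a2+\tfrac a2 .$$

The left side is the gap at $x$ between $h$ and its tangent at $y$. This proves (21).

The first assertion now follows from (3). If $W$ has rank $d$, then (21) gives $N_+/N_-\le720^{d/2}$. So $D$ is bounded in terms of $d$, and (12) gives the second assertion. □

The tangents in this proof cover the whole ball. Trying them one after another therefore attains the upper bound of Corollary 3.2 deterministically.

## 4. Conclusion

The inclusions $C\subseteq S_1$ and $Q\subseteq S_2$ can be removed from the S-subgradient approach, and the resulting problem can be solved globally to any accuracy at which $\mathcal N$ is finite. Under (9) and (10), its randomized oracle complexity is the convex complexity times the fractional covering number of the concave part, in the sense of (3). The tilted inertial algorithm (11) attains the upper bound.

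The bounds count queries, not the work of computing $\nu$ from $S_1,S_2$ and $A$. We do not know whether the logarithmic factor in (3) can be removed for every $h$. The sharp complexity when (10) fails is also left open.
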